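\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{\bf AN ELEMENTARY CONVERGENCE PROOF FOR MULTI--LEVEL
ALGORITHMS FOR MOMENT PROBLEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multi--level conjugate gradient and Landweber--Richardson
algorithms of Scherzer and Strohmer for a linear equation that has a
solution in one of a nested family of subspaces of a Hilbert space. Under
their assumptions we give a short, self--contained proof that both
algorithms converge for exact data, and that both are stable under noise
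if the operator is bounded below on that subspace. The proof applies one
elementary criterion for Cauchy sequences twice, first to the residuals
and then to the errors. It uses neither the spectral theorem nor orthogonal
polynomials.
\end{abstract}

\section{Introduction}

We are concerned with recovering an element $x$ of a Hilbert space from
noisy values of its moments
\begin{equation}\label{moment}
\ip{x}{g_j^N}=\mu_j,\qquad j\in J .
\end{equation}
Here the $g_j^N$ lie in a subspace $X_N$, the spaces
$X_0\subseteq X_1\subseteq\cdots$ are given, and $x$ lies in one of them,
but its level is unknown. The model case is a band--limited signal of
unknown bandwidth that has been sampled at irregular points; see
\cite{SS,Str}.

Scherzer and Strohmer \cite{SS} proposed to run an iterative method on
$X_0,X_1,\dots$ in turn, and to let the size of the residual decide when
to change the level and when to stop. Their main results are Theorems 2.6
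and 2.7 of \cite{SS}, for the conjugate gradient method applied to the
normal equation (CGNE), and Theorems 3.5 and 3.6, for the
Landweber--Richardson method. They state that the algorithms converge for
exact data, and that they are stable if the operator at the level of the
solution is continuously invertible.

The proofs in \cite{SS} take the analysis of a single level largely from
the literature. For CGNE they quote Hanke's results on the decrease of the
error \cite{Han97} and his convergence theorem \cite[Theorem 3.4]{Han95}.
For the Landweber--Richardson method they refer to \cite{Gro}. The
substantial ingredient is the norm convergence of CGNE when the range of
the operator is not closed. The proofs of this fact that we know
\cite{NP,Han95,EHN,CM} express the error as a spectral integral of a
residual polynomial, and estimate it by means of the orthogonality of
these polynomials and the location of their zeros. That approach also
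yields convergence rates, but these are not needed here.

We prove all four theorems without quoting any convergence result. In both
methods the iterates move along images, under the adjoint operator, of
nonnegative combinations of residuals, and any two residuals have a
nonnegative inner product. Hence, for a solution $z$,
\begin{equation}\label{key}
\ip{z-x_n}{x_n-x_m}\ge 0\qquad (m\le n),
\end{equation}
and this inequality alone makes the iterates a Cauchy sequence. The
residuals converge for the same reason. The error monotonicity for noisy
data, on which the proofs in \cite{SS} are built, is not needed.

The ingredients have a history. The orthogonality relations of CGNE are due
to Hestenes and Stiefel \cite{HS}, and in finite dimensions (\ref{key}) is
among the properties of the error found in \cite[Section 6]{HS}. Hanke
\cite{Han97} used the expansion of the search direction in residuals to
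show that the error decreases from one step to the next. Deriving the
Cauchy property from the convergence of the error norms is the device of
Hanke, Neubauer and Scherzer \cite{HNS} for the nonlinear Landweber
iteration. A short proof that the residuals of the normal equation tend to
zero is also given by Thao \cite[Section 7.2]{Tha}. Our contribution is the
observation that (\ref{key}), together with its analogue for the residuals,
replaces the whole single--level theory used in \cite{SS}.

Section \ref{sec2} treats CGNE and contains the entire argument. In
Section \ref{sec3} we check that it applies to the Landweber--Richardson
method, and in Section \ref{sec4} we return to (\ref{moment}).

\section{The multi--level algorithm with conjugate gradients}\label{sec2}

We take all Hilbert spaces to be real. In the complex case one replaces the
inner product by its real part, which changes neither norms, nor adjoints,
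nor iterates.

We first recall the method on a single level. Let $T:H\to Y$ be a bounded
linear operator between Hilbert spaces, and let $b\in Y$ and $x_0\in H$.
Writing $r_k=b-Tx_k$ and $s_k=T^*r_k$, consider the iteration
\begin{equation}\label{iter}
\boxed{\;w_0=r_0,\quad d_k=T^*w_k,\quad x_{k+1}=x_k+\alpha_kd_k,\quad
w_{k+1}=r_{k+1}+\beta_kw_k.\;}
\end{equation}
CGNE is the choice
\[
\alpha_k=\|s_k\|^2/\|Td_k\|^2,\qquad \beta_k=\|s_{k+1}\|^2/\|s_k\|^2 .
\]
If $s_k=0$ we put $\alpha_k=\beta_k=0$, so that the iterates are constant
from then on.

The multi--level setting is that of \cite{SS}.

\begin{assumption}\label{A1}
$X_0\subseteq X_1\subseteq\cdots$ are closed subspaces of a Hilbert space
$X$, with orthogonal projectors $P_N$. The linear operators $T_N:X_N\to Y$
satisfy $\|T_N\|\le1$, and $T_N=T_M$ on $X_M$ whenever $M\le N$. The adjoint
$T_N^*$ is taken as a map from $Y$ to $X_N$.
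\end{assumption}

\begin{assumption}\label{A2}
There are a level $N_*$ and an element $x_*\in X_{N_*}$ with
$T_{N_*}x_*=y$. The data satisfy $\|y^\delta-y\|\le\delta$.
\end{assumption}

By a \emph{solution} we mean an element $x$ of some $X_N$ with $T_Nx=y$.
Put $\eps_N=\delta+\|x_*-P_Nx_*\|$. For $N\le N_*$ the two assumptions give
\begin{equation}\label{approx}
\|y^\delta-T_NP_Nx_*\|\le\delta+\|T_{N_*}(x_*-P_Nx_*)\|\le\eps_N .
\end{equation}

\begin{algorithm}\label{algCG}
Fix $\eta>0$ and $\tau>1$, and let
$\varphi(t)=\big(2(1+\eta)\,t\,\|y^\delta\|\big)^{1/2}$. Begin at level
$N=0$ with any starting vector in $X_0$.
\begin{description}
\item[At level $N$:] Run CGNE with $T=T_N$ and $b=y^\delta$ up to the first
index $k\ge0$ that passes the level test
\begin{equation}\label{level}
\|r_k\|\le\varphi(\eps_N).
\end{equation}
\item[On leaving level $N$:] If $x_k$ also passes the final test
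\begin{equation}\label{final}
\|r_k\|\le\varphi(\tau\delta),
\end{equation}
stop and return $x_k$. Otherwise go to level $N+1$, with starting vector
$x_{k-1}$ (or $x_0$ if $k=0$).
\end{description}
The final test may be applied to other iterates as well. The algorithm then
returns the first tested iterate that passes it.
\end{algorithm}

This is Algorithm 2.3 of \cite{SS}. The case $k=0$ carries out the initial
renumbering made there, by skipping to the first level that requires an
iteration. The last clause covers the test of the initial guess in
\cite{SS}, and the test of every iterate in \cite[(2.7)]{SS}.

Apart from the signs of the coefficients, we need only two properties of
CGNE:
\begin{equation}\label{prop}
\ip{r_m}{r_n}\ge\|r_n\|^2\quad(m\le n),\qquad\qquad
\ip{s_k}{s_{k+1}}\to0 .
\end{equation}
They follow at once from the textbook orthogonality relations \cite{HS},
whose proof we include for completeness.

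\begin{lemma}\label{leCG}
CGNE is well defined, has $\alpha_k,\beta_k\ge0$, and satisfies
{\rm(\ref{prop})}.
\end{lemma}

\begin{proof}
By (\ref{iter}) we have $d_0=s_0$, $d_{k+1}=s_{k+1}+\beta_kd_k$ and
$s_{k+1}=s_k-\alpha_kT^*Td_k$. In particular $s_0,\dots,s_k$ and
$d_0,\dots,d_k$ have the same span. We show by induction on $n$ that
\begin{equation}\label{orth}
\ip{s_n}{d_j}=\ip{Td_n}{Td_j}=0\qquad(j<n).
\end{equation}
If $s_n=0$, then $s_{n+1}=d_{n+1}=0$ and the step is trivial. Otherwise
$\ip{r_n}{Td_n}=\ip{s_n}{d_n}=\|s_n\|^2>0$. Thus $Td_n\ne0$, and
$\alpha_n$ is defined and positive, as are $\alpha_0,\dots,\alpha_{n-1}$.
For $j\le n$, (\ref{orth}) and the definition of $\alpha_n$ give
\[
\ip{s_{n+1}}{d_j}=\ip{s_n}{d_j}-\alpha_n\ip{Td_n}{Td_j}=0 ,
\]
so $s_{n+1}$ is orthogonal to $s_0,\dots,s_n$. Moreover
\[
\alpha_j\ip{Td_{n+1}}{Td_j}
=\ip{s_{n+1}}{s_j-s_{j+1}}+\beta_n\alpha_j\ip{Td_n}{Td_j}.
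\]
For $j<n$ both terms on the right vanish, and for $j=n$ their sum is
$-\|s_{n+1}\|^2+\beta_n\|s_n\|^2=0$. This proves (\ref{orth}).

It follows that $\ip{s_k}{s_{k+1}}=0$, and that
$\ip{r_n}{r_m-r_n}=\ip{s_n}{x_n-x_m}=0$ for $m\le n$.
\end{proof}

The next proposition is the core of the paper. It makes no assumption on
the range or the kernel of $T$.

\begin{proposition}\label{core}
Suppose that an iteration {\rm(\ref{iter})} with coefficients
$\alpha_k,\beta_k\ge0$ satisfies {\rm(\ref{prop})}.
\begin{enumerate}
\item[\rm(a)] The residuals converge, and $\lim\|r_k\|\le\|b-Tz\|$ for
every $z\in H$.
\item[\rm(b)] If $Tx=b$ is solvable, then $x_k$ converges in norm to one of
its solutions.
\end{enumerate}
\end{proposition}

\begin{proof}
A sequence $(u_k)$ in a Hilbert space converges whenever
\begin{equation}\label{crit}
\ip{u_n}{u_m-u_n}\ge0\qquad(m\le n).
\end{equation}
Indeed, (\ref{crit}) gives $\|u_m-u_n\|^2\le\|u_m\|^2-\|u_n\|^2$. So the
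norms are nonincreasing, hence convergent, and then the same inequality
shows that $(u_k)$ is a Cauchy sequence.

(a) The first part of (\ref{prop}) is (\ref{crit}) for $u_k=r_k$, so $r_k$
has a limit $r$. By the second part,
$\|T^*r\|^2=\lim\ip{s_k}{s_{k+1}}=0$. Therefore
$\ip{r}{b-Tz}=\ip{r}{r_k}\to\|r\|^2$, and the Cauchy--Schwarz inequality
gives $\|r\|\le\|b-Tz\|$.

(b) Let $Tz=b$ and $m\le n$. By (\ref{iter}), each $w_k$ is a nonnegative
combination of $r_0,\dots,r_k$. Hence $x_n-x_m=T^*v$, where
$v=\sum_{k=m}^{n-1}\alpha_kw_k$ is a nonnegative combination of
$r_0,\dots,r_{n-1}$. By (\ref{prop}),
\[
\ip{z-x_n}{x_n-x_m}=\ip{T(z-x_n)}{v}=\ip{r_n}{v}\ge0 .
\]
This is (\ref{crit}) for $u_k=z-x_k$. So $x_k$ converges, and by (a) its
limit has residual zero.
\end{proof}

\subsection{Convergence for exact data and stability under noise}

Both theorems are read off from the following description of a run of the
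algorithm.

\begin{lemma}\label{run}
Let Assumptions \ref{A1} and \ref{A2} hold. Then Algorithm \ref{algCG}
never goes beyond level $N_*$. Either it stops after finitely many steps,
or it remains at a level $N$ with $\varphi(\eps_N)=0$ and its iterates
converge in norm. In both cases its result $x^\delta$, that is, the
returned vector or the limit, satisfies
\begin{equation}\label{res}
x^\delta\in X_{N_*},\qquad
\|T_{N_*}x^\delta-y^\delta\|\le\varphi(\tau\delta).
\end{equation}
\end{lemma}

\begin{proof}
Since $\eps_{N_*}=\delta\le\tau\delta$, the level test at level $N_*$
implies the final test. So no higher level is reached. If the algorithm
stops, (\ref{res}) is the final test.

If it does not stop, it remains at some level $N\le N_*$, where
(\ref{level}) fails for all $k$. Thus
$\rho:=\lim\|r_k\|\ge\varphi(\eps_N)$. By Lemma \ref{leCG} we may apply
Proposition \ref{core}(a). Taking $z=P_Nx_*$ and using (\ref{approx}) gives
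$\rho\le\eps_N$, and taking $z=0$ gives $\rho\le\|y^\delta\|$. Hence
\begin{equation}\label{squeeze}
2(1+\eta)\,\eps_N\|y^\delta\|\le\rho^2\le\eps_N\|y^\delta\| ,
\end{equation}
which forces $\eps_N=0$ or $y^\delta=0$. In either case
$\varphi(\eps_N)=0$, and $T_Nx=y^\delta$ is solvable, by $P_Nx_*$ or by
$0$ respectively. By Proposition \ref{core}(b) the iterates converge to
some $x^\delta\in X_N$ with $T_Nx^\delta=y^\delta$, and (\ref{res}) holds.
\end{proof}

\begin{theorem}[{\cite[Theorem 2.6]{SS}}]\label{thCG1}
Let Assumptions \ref{A1} and \ref{A2} hold with $\delta=0$. Then Algorithm
\ref{algCG} either returns a solution after finitely many steps, or its
iterates converge in norm to a solution.
\end{theorem}

\begin{proof}
For $\delta=0$, (\ref{res}) reads $T_{N_*}x^\delta=y$.
\end{proof}

If $\delta>0$ and $y^\delta\ne0$, then $\varphi(\eps_N)>0$ at every level,
so the algorithm stops after finitely many steps. In the degenerate case
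$y^\delta=0$ all tolerances vanish, and $x^\delta$ may be a limit. The next
theorem covers both cases.

\begin{theorem}[{\cite[Theorem 2.7]{SS}}]\label{thCG2}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that for some $c>0$
\begin{equation}\label{below}
\|T_{N_*}x\|\ge c\|x\|\qquad(x\in X_{N_*}),
\end{equation}
as is the case if $T_{N_*}$ is continuously invertible. Then the result of
Algorithm \ref{algCG} satisfies
\[
\|x^\delta-x_*\|\le
\frac1c\Big(\delta+\sqrt{2(1+\eta)\tau\delta\,(\|y\|+\delta)}\Big).
\]
In particular $x^\delta\to x_*$ as $\delta\to0$.
\end{theorem}

\begin{proof}
By (\ref{below}) and (\ref{res}),
\begin{equation}\label{err}
c\|x^\delta-x_*\|\le\|T_{N_*}x^\delta-y\|\le\varphi(\tau\delta)+\delta ,
\end{equation}
and $\|y^\delta\|\le\|y\|+\delta$.
\end{proof}

\section{The multi--level algorithm with Landweber--Richardson steps}
\label{sec3}

The Landweber--Richardson method $x_{k+1}=x_k+T^*r_k$ is the iteration
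(\ref{iter}) with $\alpha_k=1$ and $\beta_k=0$. In our notation, Algorithm
3.1 of \cite{SS} is the following.

\begin{algorithm}\label{algLR}
Proceed as in Algorithm \ref{algCG}, with the Landweber--Richardson method
in place of CGNE and with $\varphi(t)=2(1+\eta)t$.
\end{algorithm}

\begin{lemma}\label{leLR}
If $\|T\|\le1$, the Landweber--Richardson method satisfies
{\rm(\ref{prop})}.
\end{lemma}

\begin{proof}
We have $r_k=(I-TT^*)^kr_0$, and $I-TT^*$ is self--adjoint. So
$\ip{r_m}{r_n}$ depends only on $m+n$; call it $\gamma_{m+n}$. From
$r_k-r_{k+1}=Ts_k$ we get
\begin{align*}
\gamma_{2k}-\gamma_{2k+1}&=\ip{r_k}{Ts_k}=\|s_k\|^2,\\
\gamma_{2k+1}-\gamma_{2k+2}&=\ip{r_k-Ts_k}{Ts_k}
=\|s_k\|^2-\|Ts_k\|^2\ge0 .
\end{align*}
Thus $(\gamma_k)$ is nonincreasing, and
$\gamma_{m+n}\ge\gamma_{2n}=\|r_n\|^2$ for $m\le n$. Since
$\gamma_{2k}\ge0$, the sequence converges, and the first line gives
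$s_k\to0$.
\end{proof}

\subsection{Convergence for exact data and stability under noise}

Lemma \ref{run} now holds for Algorithm \ref{algLR}. In its proof we use
Lemma \ref{leLR} in place of Lemma \ref{leCG}, and replace (\ref{squeeze})
by
\[
2(1+\eta)\,\eps_N\le\rho\le\eps_N ,
\]
which forces $\eps_N=0$. In particular the algorithm stops after finitely
many steps whenever $\delta>0$. The next two theorems are (\ref{res}) with
$\delta=0$, and (\ref{err}), for the present choice of $\varphi$.

\begin{theorem}[{\cite[Theorem 3.5]{SS}}]\label{thLR1}
Let Assumptions \ref{A1} and \ref{A2} hold with $\delta=0$. Then Algorithm
\ref{algLR} either returns a solution after finitely many steps, or its
iterates converge in norm to a solution.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.6]{SS}}]\label{thLR2}
Let Assumptions \ref{A1} and \ref{A2} and condition {\rm(\ref{below})} hold.
Then the result of Algorithm \ref{algLR} satisfies
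\[
\|x^\delta-x_*\|\le\frac{1+2(1+\eta)\tau}{c}\,\delta .
\]
In particular $x^\delta\to x_*$ as $\delta\to0$.
\end{theorem}

In \cite{SS} the last theorem assumes that $T_{N_*}^*$ is continuously
invertible. Then so is $T_{N_*}$, and (\ref{below}) holds.

\section{Application to the moment problem}\label{sec4}

Suppose that for each $N$ the family $\{g_j^N\}_{j\in J}$ is a frame for
$X_N$, with an upper bound $B$ that does not depend on $N$:
\[
A_N\|x\|^2\le\sum_{j\in J}|\ip{x}{g_j^N}|^2\le B\|x\|^2
\qquad(x\in X_N),\quad A_N>0 .
\]
Suppose also that $P_Mg_j^N=g_j^M$ for $M\le N$. This holds, for example,
when $g_j^N$ is the reproducing kernel of $X_N$ at a sampling point $t_j$.
Then the operators
\[
T_Nx=B^{-1/2}\{\ip{x}{g_j^N}\}_{j\in J}\in\ell^2(J)
\]
satisfy Assumption \ref{A1}, and (\ref{below}) holds with
$c=(A_{N_*}/B)^{1/2}$. For a redundant frame $T_{N_*}$ is not onto, which
is why we stated the stability theorems with (\ref{below}).

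Let $x_*\in X_{N_*}$ solve (\ref{moment}), and let the moments be observed
with errors $e=\{e_j\}\in\ell^2(J)$. Take $y^\delta=B^{-1/2}\{\mu_j+e_j\}$
and $\delta=B^{-1/2}\|e\|$. Then the results of both algorithms tend to
$x_*$ as $\|e\|\to0$, and for Algorithm \ref{algLR}
\[
\|x^\delta-x_*\|\le\big(1+2(1+\eta)\tau\big)\,A_{N_*}^{-1/2}\,\|e\| .
\]
As in \cite{SS}, the theorems concern the level test with the exact value
of $\|x_*-P_Nx_*\|$. In computations this quantity has to be estimated; a
heuristic for doing so is described in \cite[Section 5]{SS}.

\begin{thebibliography}{99}

\bibitem{CM} N.~Caruso and A.~Michelangeli.
Convergence of the conjugate gradient method with unbounded operators.
arXiv:1908.10110, 2019.

\bibitem{EHN} H.~W. Engl, M.~Hanke and A.~Neubauer.
{\em Regularization of Inverse Problems}. Kluwer, Dordrecht, 1996.

\bibitem{Gro} C.~W. Groetsch.
{\em The Theory of Tikhonov Regularization for Fredholm Equations of the
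First Kind}. Pitman, Boston, 1984.

\bibitem{Han95} M.~Hanke.
{\em Conjugate Gradient Type Methods for Ill--Posed Problems}.
Longman, Harlow, 1995.

\bibitem{Han97} M.~Hanke.
Regularizing properties of a truncated Newton--CG algorithm for nonlinear
inverse problems. {\em Numer. Funct. Anal. Optim.}, 18:971--993, 1997.

\bibitem{HNS} M.~Hanke, A.~Neubauer and O.~Scherzer.
A convergence analysis of the Landweber iteration for nonlinear ill--posed
problems. {\em Numer. Math.}, 72:21--37, 1995.

\bibitem{HS} M.~R. Hestenes and E.~Stiefel.
Methods of conjugate gradients for solving linear systems.
{\em J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{NP} A.~S. Nemirovskii and B.~T. Polyak.
Iterative methods for solving linear ill--posed problems under precise
information I. {\em Engrg. Cybernetics}, 22(3):1--11, 1984.

\bibitem{SS} O.~Scherzer and T.~Strohmer.
A multi--level algorithm for the solution of moment problems.
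{\em Numer. Funct. Anal. Optim.}, 19:353--375, 1998. arXiv:math/9901121.

\bibitem{Str} T.~Strohmer.
Numerical analysis of the non--uniform sampling problem.
arXiv:math/0010242, 2000.

\bibitem{Tha} N.~T. Thao.
A residual--iteration framework for alternating projections between affine
subspaces. arXiv:2505.03982, 2025.

\end{thebibliography}

\end{document}
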